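# Crowds Break Ties: Minimax Regret of Context-Aware Caching with Independent Users and Separated Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-aware cache selects one set of files for all $U$ users of a time slot. For $\alpha$-Hölder demands on $D$ context dimensions, Müller, Atan, van der Schaar and Klein obtained regret of order $T^{\frac{2\alpha+D}{3\alpha+D}}\log T$ over $T$ slots. For a single user, the optimal exponent is known to be $\frac{\alpha+D}{2\alpha+D}$. We determine how far a crowd allows one to go below this limit. We assume i.i.d. users whose context density is bounded above and below, and that any two distinct demand functions differ somewhere by a small fixed $\delta$. The library is of fixed size and exceeds the cache by at least two files. For $\alpha<1$, we find the minimax regret up to logarithmic factors for all $T$ and $U$. The total regret of all users at first *decreases* polynomially in $U$. With several service types, it decreases faster if the service weights are drawn once from a density than if they are integers. For $\alpha=1$, the optimal exponent falls from $\frac{1+D}{2+D}$ to $\frac{1+D}{3+D}$ at a crowd size of order $\log T$. The main tool is an anti-concentration inequality for sums of a Hölder function.

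## I. Introduction

Caches at the wireless edge have to learn which files their users want while observing only the requests for cached files. Müller et al. [1] modeled this task as a contextual bandit problem. Their algorithm m-CAC has regret $O(UT^{\frac{2\alpha+D}{3\alpha+D}}\log T)$. Bandit theory suggests that the exponent can be lowered to $\frac{\alpha+D}{2\alpha+D}$, and that going further requires a *margin condition*, i.e., the assumption that competing files are rarely almost tied [2], [3].

However, the model of [1] has two features that the standard problem lacks. Firstly, many users share one decision, so the value of a file is a sum over a crowd. The fluctuations of this sum may break ties. Secondly, *service differentiation* attaches weights to the summands, and these weights affect how often two sums coincide.

In this paper, we quantify both effects for i.i.d. users with a context density bounded above and below. We require of the files only that distinct demand functions differ by $\delta$ at *some* context. Every fixed library has this property for some $\delta>0$. Our contributions are the following.

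- We prove that a sum of $U$ independent values of an $\alpha$-Hölder function with oscillation bounded below has atoms of size $O(U^{-\frac{1+\alpha}{2(1-\alpha)}})$ for $\alpha<1$, and we bound the mass of all short intervals. Staircase functions show that this is sharp.
- We give a caching algorithm that exploits this effect without knowing $\delta$.
- We prove a lower bound for all algorithms, for small $\delta$ and at least two files more than the cache holds. For $\alpha<1$, it matches the upper bound up to logarithmic factors for all $T$ and $U$. For $\alpha=1$, it does so once $U$ exceeds a constant multiple of $\log T$.
- For $\alpha<1$, we show that $k$ randomly drawn service weights raise the worst-case probability of a tie to the $k$-th power, whereas integer weights do not. Hence, service differentiation can change the regret exponent.

Section II reviews related work, and Section III states the model. Section IV presents the algorithm. Sections V and VI treat regret and memory, Section VII gives examples, and Section VIII concludes. The proofs are in the appendices.

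## II. Related Work

**Table I.** Regret exponents for Lipschitz demands ($\alpha=1$).

| | [1] | [2], [3] | [2], [3] | This work |
|---|---|---|---|---|
| Users per slot | bounded | 1 | 1 | $\lceil C_0\log T\rceil$ |
| Arrivals | arbitrary | i.i.d. | i.i.d. | i.i.d. |
| Further condition | none | none | margin, $\gamma=1$ | separation |
| Exponent of $T$ | $\frac{2+D}{3+D}$ | $\frac{1+D}{2+D}$ | $\frac{D}{2+D}$ | $\frac{1+D}{3+D}$ |

Rigollet and Zeevi [2] and Perchet and Rigollet [3] study one context per round. If gaps in $(0,\eta]$ have probability $O(\eta^\gamma)$, the optimal regret is of order $T^{1-\alpha(1+\gamma)/(2\alpha+D)}$. Qin and Zhang [4] recently obtained minimax regret for contextual combinatorial semi-bandits with general function classes. Theirs is a worst-case bound in terms of regression error and does not use the rarity of ties. We are not aware of earlier results in which the crowd itself produces a margin condition.

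Kannan et al. [5] and Raghavan et al. [6] study linear bandits whose contexts receive fresh Gaussian perturbations. The $\tilde O(T^{1/3})$ bound in [6] is the closest precedent for our balance between exploration and near ties, and it is the parametric counterpart of one term of our rate. In our setting, demands are nonlinear and their distributions may have large atoms.

Our algorithm combines the hierarchy of accuracy levels of Auer [7], the nested partitions of [3], and the division into confirmed, active and eliminated arms of Wen, Han and Zhou [8]. The lower bound uses standard bump functions and information inequalities.

The Kolmogorov–Rogozin inequality and Kesten's refinement [9] bound the atoms of an i.i.d. sum by $O(U^{-1/2})$. They give no more when the summands have an atom of constant mass. We use the classical device of splitting off a uniform component of a distribution. For $\alpha<1$ no such component need exist, so we split off approximately uniform components at many scales.

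## III. System Model

### A. Caching Entity and Users

The cache holds $m$ files from a library $F$, where $1\le m<|F|$. In each slot $t=1,\dots,T$, it observes $U$ users with contexts $x_i\in[0,1]^D$ and service types $s_i\in\{1,\dots,k\}$. We omit the index $t$ where possible and write $n=UT$.

The cache then selects $m$ files and observes each user's demand for each of them. Given the past and the current users, demands are independent and lie in $[0,1]$. The demand of user $i$ for file $f$ has mean $\mu_f(x_i)$. The file weights and the demand range of [1] can be absorbed by rescaling.

**Assumption 1.** There are $L>0$ and $\alpha\in(0,1]$ such that $|\mu_f(x)-\mu_f(y)|\le L\|x-y\|^\alpha$ for all $f,x,y$.

**Assumption 2.** All contexts and types are independent. Types are uniformly distributed. Contexts have a common unknown law $P$ with a density in $[1/\rho,\rho]$.

**Assumption 3.** Any two files satisfy either $\mu_f=\mu_{f'}$ or $\max_x|\mu_f(x)-\mu_{f'}(x)|\ge\delta$.

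Assumption 3 is not a margin condition, since two files may be almost tied on most of the context space.

### B. Service Differentiation

Type $s$ has a known weight $v_s\in[1,v_{\max}]$. We consider two cases and associate a number $r$ with each.

- *Integer weights* ($r=1$). The weights are fixed integers. This includes caching without service differentiation.
- *Generic weights* ($r=k$). The weights are drawn once, before the first slot, from densities bounded by $\rho$. They are independent of each other and of the instance, and the regret is averaged over this draw.

### C. Formal Problem Formulation

The value of file $f$ in a slot is $W_f=\sum_{i=1}^U v_{s_i}\mu_f(x_i)$. The *loss* of a slot is the sum of the $m$ largest values minus the sum of the values of the cached files. The regret $R(T)$ is the expected total loss, as in [1]. It is not divided by $U$. The minimax regret $R^*(T,U)$ is the infimum over algorithms of the supremum of $R(T)$ over all instances satisfying Assumptions 1–3.

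Positive constants $c,C$ may change between lines. They depend only on $\alpha,D,L,\delta,\rho,k,v_{\max}$ and $|F|$. The notation $\tilde\Theta$ hides powers of $\log(2n)$.

## IV. A Context-Aware Elimination Algorithm

The algorithm explores a file at a fine resolution only when coarser estimates cannot decide whether that file belongs in the cache. We call it *Context-Aware Elimination with Cache Size $m$* (m-CAE).

For $\ell=0,\dots,\lceil\log_2 n\rceil$, let $\mathcal P_\ell$ be the nested partitions of $[0,1]^D$ into $2^{D\ell}$ equal cubes, called cells. Set

$$\lambda=\Gamma\log(2n),\quad \epsilon_\ell=2^{-\alpha\ell},\quad K_\ell=\big\lceil\lambda\epsilon_\ell^{-2}(1+U2^{-D\ell})\big\rceil,\quad \eta_\ell=\lambda\epsilon_\ell\sqrt U .$$

Here, $\Gamma$ is a sufficiently large constant that does not depend on $\delta$.

For each file $f$ and cell $B$, m-CAE keeps the number $N_{f,B}$ of recorded demands and their mean $\hat d_{f,B}$. File $f$ is *under-explored at level $\ell$* if some current user lies in a cell $B\in\mathcal P_\ell$ with $N_{f,B}<K_\ell$.

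**m-CAE, one time slot.** Free choices are resolved by smallest index.

1. Observe the users. Initialize the confirmed set $G=\emptyset$ and the active set $A=F$.
2. For $\ell=0,\dots,\lceil\log_2n\rceil$, with $B_i\in\mathcal P_\ell$ the cell of user $i$:
   - *Exploration.* If some $f\in A$ is under-explored at level $\ell$, cache $G$ and $m-|G|$ files of $A$, including $f$. For $i=1,\dots,U$ in turn, record user $i$'s demand for $f$ in $B_i$ if $N_{f,B_i}<K_\ell$. End the slot.
   - *Elimination.* Otherwise, compute $\hat W_f=\sum_i v_{s_i}\hat d_{f,B_i}$ for $f\in A$. Let $\hat\tau$ be the $(m-|G|)$-th largest of these numbers. Move the files with $\hat W_f>\hat\tau+2\eta_\ell$ from $A$ to $G$. Delete from $A$ those with $\hat W_f<\hat\tau-2\eta_\ell$.
3. If the slot has not ended, cache $G$ and $m-|G|$ files of $A$.

Elimination preserves $1\le m-|G|\le|A|$, so every step is well defined.

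## V. Analysis of the Regret

For $p\in[0,1]$, define

$$\Psi(p)=\frac{n^{\frac{\alpha+D}{3\alpha+D}}}{\sqrt U}+\frac{(pn)^{\frac{\alpha+D}{2\alpha+D}}}{\sqrt U}+\sqrt U\,T^{1/3}+U. \tag{1}$$

The parameter $p$ measures how often a crowd can fail to break a tie. For $\alpha<1$, its value is

$$p=U^{-\frac{r(1+\alpha)}{2(1-\alpha)}}. \tag{2}$$

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, with integer or generic weights, m-CAE satisfies $R(T)\le C\,\Psi(p)\log^4(2n)$ for all $T,U\ge1$. Here, $p$ is given by (2) if $\alpha<1$, and $p=e^{-c_0U}$ for a constant $c_0>0$ if $\alpha=1$.*

**Theorem 2 (Lower bound).** *Let $|F|\ge m+2$ and $\delta\le\min\{\frac L{48},\frac1{48},\frac1{4|F|}\}$. With integer or generic weights, $R^*(T,U)\ge c\,\Psi(p)$ for all $T,U\ge1$. Here, $p$ is given by (2) if $\alpha<1$, and $p=2^{-U}$ if $\alpha=1$.*

The proofs are in Appendices B and C. Together, the theorems give the following result.

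**Corollary 1.** *Let the conditions of Theorem 2 hold and let $T\ge2$.*

*(a) If $\alpha<1$, then $R^*(T,U)=\tilde\Theta(\Psi(p))$ for all $U$, with $p$ from (2). The second term of (1), which decreases polynomially in $U$, dominates for $U\le T^\zeta$, where*

$$\zeta=\frac{2\alpha(1-\alpha)}{r(1+\alpha)(3\alpha+D)-2\alpha(1-\alpha)}.$$

*(b) If $\alpha=1$ and $U=o(\log T)$, then $R^*(T,U)=T^{\frac{1+D}{2+D}+o(1)}$.*

*(c) If $\alpha=1$, there is a constant $C_0$ such that $R^*(T,U)=\tilde\Theta(\Psi(0))$ for all $U\ge C_0\log T$. For $U=\lceil C_0\log T\rceil$, this is $\tilde\Theta(T^{\frac{1+D}{3+D}})$.*

*Proof.* The second term of (1) is at least the first exactly when $p\ge n^{-\alpha/(3\alpha+D)}$. Under (2), this means $U\le T^\zeta$. Moreover, $\zeta\le1/3$, and for $U\le T^{1/3}$ each of the last two terms is at most the first. This gives (a). In (b), both values of $p$ are $T^{-o(1)}$. In (c), both satisfy $pn\le C$. ∎

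For $U=1$, Theorem 2 gives the classical exponent $\frac{\alpha+D}{2\alpha+D}$. Thus, separation alone yields no gain. The gain comes from the following inequality, in which $Q(Z,\eta)=\sup_y\Pr(y\le Z\le y+\eta)$.

**Theorem 3 (Anti-concentration).** *Let $g:[0,1]^D\to[-1,1]$ be $\alpha$-Hölder with constant $2L$, and let $\max g-\min g\ge\delta/2$. Let $x_1,\dots,x_u$ be i.i.d. with density at least $1/\rho$. Then, for all $u\ge1$ and $\eta\ge0$,*

$$Q\Big(\sum_{i=1}^u g(x_i),\eta\Big)\le\frac{C\eta}{\sqrt u}+\begin{cases}C\,u^{-\frac{1+\alpha}{2(1-\alpha)}},&\alpha<1,\\ C\,e^{-cu},&\alpha=1.\end{cases}$$

The proof is in Appendix A. Appendix C shows that, for $\alpha<1$, small $\delta$ and $\eta\le\sqrt u$, the bound is attained up to a constant.

Theorem 3 resembles a margin condition with $\gamma=1$, yet the resulting exponent exceeds the single-user value $\frac{D}{2\alpha+D}$ under that condition. Intuitively, the near ties of a single user occur in a fixed region of the context space, where every visit provides a cheap sample. The near ties of a crowd involve users from all regions. A file that is competitive only in these rare slots has to be learned everywhere from them.

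Finally, the improvement requires a change of algorithm, as Appendix D shows.

**Proposition 1.** *Let $\delta\le1/|F|$. There is an instance satisfying Assumptions 1–3 on which m-CAC, with the parameters of [1, Theorem 1], has regret at least $cT^{\frac{2\alpha+D}{3\alpha+D}}$ for all $U\ge1$ and $T\ge4$.*

## VI. Memory Requirements

At most $U$ demands are recorded per slot, so m-CAE has at most $n$ nonzero counters. If $p$ is known, the hierarchy can be cut off at the level $\ell^*$ chosen in Appendix B without changing the proof. For $p\le n^{-\alpha/(3\alpha+D)}$, this leaves $O(|F|n^{\frac{D}{3\alpha+D}})$ counters. This is the memory bound of m-CAC with $T$ replaced by $n$.

## VII. Examples

We evaluate Corollary 1 for $D=2$, the dimension used in the experiments of [1]. Table II lists exponents of $T$. The weights $(5,1)$ are also taken from [1]. Their generic version adds an independent uniform number from $[0,0.01]$ to each weight.

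**Table II.** Regret exponents for $D=2$.

| | $\alpha=1$ | $\alpha=1/2$ |
|---|---|---|
| m-CAC, any $U$ (at least) | $4/5$ | $6/7\approx0.857$ |
| Minimax, one user | $3/4$ | $5/6\approx0.833$ |
| Crowd size in the next two rows | $\lceil C_0\log T\rceil$ | $\lceil T^{1/20}\rceil$ |
| Minimax, weights $(5,1)$ | $3/5$ | $63/80\approx0.788$ |
| Minimax, generic weights | $3/5$ | $29/40=0.725$ |

In both columns, the optimal total regret of the crowd is polynomially smaller than that of one user.

## VIII. Conclusion

For independent users and separated files, the minimax regret of context-aware caching depends on how well a crowd breaks ties. For $\alpha<1$, we determined it up to logarithmic factors under the conditions of Theorem 2. For $\alpha=1$, we determined the order of the critical crowd size, but not its constant. We did not optimize the dependence on $|F|$, $m$ and $\delta$, and the lower bound does not cover $|F|=m+1$.

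## Appendix A: Proof of Theorem 3

For independent $Z,Z'$, conditioning and covering give

$$Q(Z+Z',\eta)\le Q(Z,\eta),\qquad Q(Z,\eta')\le(1+\eta'/\eta)\,Q(Z,\eta), \tag{3}$$

the latter for $\eta>0$. If $|Z|\le1$ and $\eta\le1$, then $Z+Z'\in[y,y+\eta]$ forces $Z'\in[y-1,y+2]$. Conditioning on $Z'$ therefore gives

$$Q(Z+Z',\eta)\le Q(Z,\eta)\,Q(Z',3). \tag{4}$$

Let $\nu$ be the law of $g(x_1)$.

**Step 1: Every intermediate interval has mass.** Let $y_0$ minimize and $y_1$ maximize $g$, and put $J=[g(y_0)+\delta/8,\ g(y_0)+3\delta/8]$. We claim that

$$\nu(I)\ge c|I|^{1/\alpha}\quad\text{for every open interval }I\subset J. \tag{5}$$

Fix $\xi\in(0,1)$ with $2L(\xi\sqrt D)^\alpha\le\delta/8$. For $z\in[0,1]^D$, consider the path

$$\pi_z(a)=(1-\xi)\big((1-a)y_0+ay_1\big)+\xi z,\qquad a\in[0,1].$$

It stays in the cube and has speed at most $\sqrt D$. Along it, $g$ starts at or below $\min J$ and ends at or above $\max J$. Hence, there is a parameter interval in whose interior $g\circ\pi_z$ lies in $I$ and at whose ends it equals the two endpoints of $I$. This interval has length at least $(|I|/2L)^{1/\alpha}/\sqrt D$.

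For fixed $a$, the map $z\mapsto\pi_z(a)$ multiplies volumes by $\xi^D$. By Fubini's theorem, $g^{-1}(I)$ has volume at least $\xi^D(|I|/2L)^{1/\alpha}/\sqrt D$. This proves (5).

**Step 2: The coarse scale.** Applying (5) to the outer thirds of $J$ shows that $\nu$ has variance at least $c$. The Berry–Esseen theorem gives

$$Q\Big(\sum_{i\le u}g(x_i),\eta\Big)\le C(1+\eta)/\sqrt u. \tag{6}$$

Thus, we may assume $\eta\le1$ and $u\ge2$.

**Step 3: The fine scales for $\alpha<1$.** Put $\gamma=1/\alpha-1$. For $j\ge1$, divide $J$ into $2^j$ equal open intervals. Let $\nu_j$ be the average of the $2^j$ laws obtained by conditioning $\nu$ on these intervals. By (5), $\nu\ge c2^{-\gamma j}\nu_j$ as measures. A variable $Z$ with law $\nu_j$ satisfies

$$Q(Z,\eta)\le4\eta/\delta+2^{1-j}. \tag{7}$$

Let $j_0=\lfloor\gamma^{-1}\log_2u\rfloor$. Average the inequalities $\nu\ge c2^{-\gamma j}\nu_j$ over $1\le j\le j_0$, with weights proportional to $2^{-\gamma(j_0-j)/2}$. These numbers have a bounded sum, so

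$$\nu\ge\sum_{j=1}^{j_0}\theta_j\nu_j\qquad\text{with}\quad\theta_j\ge\frac cu\,2^{\gamma(j_0-j)/2}.$$

We can therefore generate each summand by drawing a label $j$ with probability $\theta_j$ and then a value from $\nu_j$. With the remaining probability, the label is $0$ and the value comes from the residual law. For label $0$, (7) holds trivially.

Let $j^*$ be the largest label among the first $\lceil u/2\rceil$ summands. Since $\Pr(j^*<j)\le e^{-u\theta_j/2}$,

$$E\,2^{-j^*}\le2^{-j_0}+\sum_{j=1}^{j_0}2^{1-j}\exp\big(-c2^{\gamma(j_0-j)/2}\big)\le C2^{-j_0}\le Cu^{-1/\gamma}.$$

Condition on these labels. Let $Z$ be one of these summands with label $j^*$, and let $Z'$ be the sum of the last $\lfloor u/2\rfloor$ summands. Discard all other summands by (3), and apply (4), (6) and (7). Averaging over the labels gives the bound $C(\eta+u^{-1/\gamma})/\sqrt u$. This is the claim, because $\frac1\gamma+\frac12=\frac{1+\alpha}{2(1-\alpha)}$.

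**Step 4: The case $\alpha=1$.** Now (5) says that $\nu$ dominates $\theta$ times the uniform law on $J$, for a constant $\theta>0$. The same argument with this single component gives the bound $C(\eta+e^{-\theta u/2})/\sqrt u$. ∎

## Appendix B: Proof of Theorem 1

**Lemma 1 (Near ties).** *If $\mu_f\ne\mu_{f'}$ and $\eta>0$, then $\Pr(|W_f-W_{f'}|\le\eta)\le C(\eta/\sqrt U+p)$, with $p$ as in Theorem 1.*

*Proof.* Let $g=\mu_f-\mu_{f'}$. If $\max g-\min g<\delta/2$, then by Assumption 3, $g$ has constant sign and $|g|\ge\delta/2$. In this case $|W_f-W_{f'}|\ge U\delta/2$, and the claim follows.

Otherwise, write $W_f-W_{f'}=\sum_sv_sZ_s$, where $Z_s=\sum_{i:s_i=s}g(x_i)$. Given the types, the $Z_s$ are independent, and some type has at least $U/k$ users. Applying Theorem 3 to this type and using (3) settles the cases $r=1$ and $\alpha=1$.

It remains to treat generic weights with $k\ge2$ and $\alpha<1$. Except with probability $ke^{-cU}\le Cp$, every type has at least $U/(2k)$ users. By Theorem 3, $Z=\max_s|Z_s|$ therefore satisfies

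$$\Pr(Z\le z)\le C\min\{1,(z/\sqrt U)^k\}+Cp.$$

Condition on all $Z_s$ and integrate over the weight of a type attaining the maximum. This bounds the probability of a near tie by $E\min\{1,a/Z\}$, where $a=2\rho\eta$. Since $k\ge2$,

$$E\min\{1,a/Z\}=\int_a^\infty\frac a{z^2}\Pr(Z\le z)\,dz\le\frac{Ca}{\sqrt U}+Cp.\qquad∎$$

**Lemma 2 (Accuracy and exploration).** *For any fixed weights, with probability at least $1-1/n$, the following hold for all $f$ and $\ell$.*

*(a) In every slot in which $f$ is not under-explored at level $\ell$, its level-$\ell$ estimate satisfies $|\hat W_f-W_f|\le\eta_\ell$.*

*(b) File $f$ is explored at level $\ell$ in at most $C\lambda^3\epsilon_\ell^{-2}(1+2^{D\ell}/U)$ slots.*

*Proof.* Fix $f$, $\ell$ and a slot, and write $K=K_\ell$. Each bound below fails with probability at most $2e^{-\lambda}$. Over all files, levels, cells and slots, the number of these bounds is polynomial in $n$. Hence, a union bound suffices when $\Gamma$ is large.

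(a) For $B\in\mathcal P_\ell$, let $\bar\mu_B=E[\mu_f(x)\mid x\in B]$. Let $X_B$ be the sum of $d-\bar\mu_B$ over the demands $d$ for $f$ recorded in $B$ so far.

The partitions are nested. Thus, the past, the current types and the users' level-$\ell$ cells determine which demands are recorded at level $\ell$. Given this information, these demands are independent with means $\bar\mu_B$. By Hoeffding's lemma, for fixed real numbers $a_B$, the process

$$\exp\sum_B\big(a_BX_B-a_B^2N_{f,B}/8\big)$$

is a supermartingale over the slots. As $N_{f,B}\le K$, we get $|\sum_Ba_BX_B|\le(\lambda K\sum_Ba_B^2)^{1/2}$ except with probability $2e^{-2\lambda}$. We apply this to single cells and to $a_B=P(B)\le\rho2^{-D\ell}$, obtaining

$$\frac{|X_B|}K\le\epsilon_\ell,\qquad\Big|\sum_BP(B)\frac{X_B}K\Big|\le\epsilon_\ell\sqrt{\rho/U}.$$

At the start of the slot, define $e(x)=X_B/K+\bar\mu_B-\mu_f(x)$ for $x\in B$. Then $|e|\le(1+LD^{\alpha/2})\epsilon_\ell$. The term $\bar\mu_B-\mu_f(x)$ has mean zero, so $|\int e\,dP|\le\epsilon_\ell\sqrt{\rho/U}$.

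The current users are independent of $e$. Hoeffding's inequality yields

$$\Big|\sum_iv_{s_i}e(x_i)\Big|\le C\epsilon_\ell\sqrt{\lambda U}\le\eta_\ell,$$

where $C$ does not depend on $\delta$ or $\Gamma$. If $f$ is not under-explored, this sum equals $\hat W_f-W_f$.

(b) At the start of the slot, let $Z=\sum_B(K-N_{f,B})$ be the number of missing samples. Let $\psi(x)=\psi_B=1-N_{f,B}/K$ for $x\in B$. Then $\int\psi\,dP\ge Z/(\rho K2^{D\ell})$. If $u_B$ is the number of current users in $B$, Chernoff bounds give

$$u_B\le2\rho U2^{-D\ell}+\lambda\le2\rho K,\qquad\sum_i\psi(x_i)\ge\frac U2\int\psi\,dP-\lambda.$$

Suppose that $f$ is explored at level $\ell$. Cell $B$ then records $\min\{u_B,K\psi_B\}\ge u_B\psi_B/(2\rho)$ demands. So the decrease $\Delta$ of $Z$ satisfies $2\rho\Delta+\lambda\ge UZ/(2\rho K2^{D\ell})$. Since also $\Delta\ge1$,

$$\Delta\ge\frac{cU}{\lambda K2^{D\ell}}\,Z.$$

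Initially, $\log Z=\log(K2^{D\ell})\le C\lambda$, and exploration requires $Z\ge1$. Hence, there are at most $1+C\lambda^2K2^{D\ell}/U$ explorations, which gives (b). ∎

**Lemma 3 (Elimination).** *On the event of Lemma 2, a slot that performs elimination at level $\ell$ has loss at most $8m\eta_\ell$. Its loss is zero unless $|W_f-W_{f'}|\le8\eta_\ell$ for two files with $\mu_f\ne\mu_{f'}$.*

*Proof.* Let $\tau$ be the $m$-th largest value $W_f$. We show by induction that confirmed files have $W_f>\tau$ and deleted files have $W_f<\tau$. If this holds before level $\ell$, then $\tau$ is the $(m-|G|)$-th largest value in $A$. Lemma 2(a) gives $|\hat\tau-\tau|\le\eta_\ell$, so the elimination step preserves the property.

The files that remain active satisfy $|W_f-\tau|\le4\eta_\ell$. Both the final cache and some optimal cache consist of $G$ and $m-|G|$ of these files. Both claims follow. ∎

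**Proof of Theorem 1.** Put $\beta=D/\alpha$, fix a level $\ell^*$ and write $\epsilon=\epsilon_{\ell^*}$. The failure event of Lemma 2 contributes at most $C$ to the regret. Otherwise, there are three kinds of slots.

- Explorations at level $0$ cost at most $C\lambda^3U$ in total.
- An exploration at level $1\le\ell\le\ell^*$ costs at most $8m\eta_{\ell-1}$. By Lemma 2(b) and a geometric sum, the total is at most $C\lambda^4U^{-1/2}(\epsilon^{-1-\beta}+U/\epsilon)$.
- All other slots perform elimination at level $\ell^*$. By Lemmas 1 and 3, they contribute at most $C\lambda^2T\sqrt U\,\epsilon(\epsilon+p)$ in expectation.

Therefore,

$$R(T)\le C\lambda^4\Big(U+\frac{\epsilon^{-1-\beta}+U/\epsilon+n\epsilon(\epsilon+p)}{\sqrt U}\Big). \tag{8}$$

Every $\epsilon\in[n^{-\alpha},1]$ is within a factor $2$ of some $\epsilon_{\ell^*}$, so (8) holds throughout this range. Let

$$\epsilon'=\min\{n^{-\frac1{3+\beta}},(pn)^{-\frac1{2+\beta}}\},\qquad\epsilon''=\min\{T^{-1/3},(pT)^{-1/2}\}, \tag{9}$$

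and take $\epsilon=\max\{\epsilon',\epsilon''\}\in[n^{-\alpha},1]$. We have $n\epsilon'(\epsilon'+p)\le2(\epsilon')^{-1-\beta}$ and $n\epsilon''(\epsilon''+p)\le2U/\epsilon''$. Hence, the numerator in (8) is at most $3(\epsilon')^{-1-\beta}+3U/\epsilon''$, and

$$R(T)\le C\lambda^4\big(\Psi(p)+\sqrt{pn}\big).$$

It remains to absorb $\sqrt{pn}$. If $p^3T\le1$, it is at most $\sqrt U\,T^{1/3}$. Otherwise, $(pT)^D\ge pT\ge p^{-2}\ge cU^{2\alpha}$, which rearranges to $\sqrt{pn}\le CU^{-1/2}(pn)^{\frac{\alpha+D}{2\alpha+D}}$. ∎

## Appendix C: Proof of Theorem 2

We use uniform contexts and Bernoulli demands. We bound the average regret under priors that do not depend on the weights, and the bounds hold for each fixed weight vector of the respective case. Hence, they also hold after averaging over generic weights. It suffices to obtain each term of (1) from one of the priors.

For the term $U$, assign the constant demands $1/|F|,2/|F|,\dots,1$ to the files in uniformly random order. With probability at least $1/2$, the first cache is not optimal and loses at least $U/|F|$.

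### A. The Instances

**A staircase.** Let $M=\lceil U^{\alpha/(1-\alpha)}\rceil$ if $\alpha<1$, and $M=1$ if $\alpha=1$. Define a continuous function $\chi$ on $[0,1]$ with $\chi(0)=0$ as follows. On each interval $[(j-1)/M,j/M]$, it rises linearly by $1/M$ over an initial part of length $M^{-1/\alpha}$ and is then constant.

Over a distance $z\le M^{-1/\alpha}$, it increases by at most $M^{1/\alpha-1}z\le z^\alpha$. Over a larger distance, it increases by at most $z+1/M\le2z^\alpha$. Hence, its odd extension to $[-1,1]$ has Hölder constant at most $4$.

Let $w$ interpolate linearly the values $0,1,-1,0,0$ at the points $0,\frac1{12},\frac14,\frac13,1$. It maps the uniform law on $[0,\frac13]$ to the uniform law on $[-1,1]$. With $x^{(1)}$ the first coordinate of $x$, set

$$\kappa=\min\{L,1\}/48,\qquad g(x)=\kappa\,\chi\big(w(x^{(1)})\big).$$

Then $g$ has Hölder constant at most $L$ and a symmetric distribution, and it vanishes for $x^{(1)}\ge1/3$.

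**Perturbations.** On $\mathcal R=\{x:x^{(1)}>2/3\}$, we use one of two families of functions $\phi_1,\dots,\phi_N$. Each has an amplitude $b$ and a scale $\sigma\le\sqrt U$.

- *Local family.* Let $1/h$ be a positive multiple of $3$, and divide $\mathcal R$ into $N=h^{-D}/3$ cubes of side $h$. Let $\phi_j$ be the function $(2z^{(1)}-1)\operatorname{dist}(z,\partial[0,1]^D)$ on the unit cube, transferred affinely to the $j$-th cube and zero elsewhere. Put $b=\kappa h^\alpha$ and $\sigma=b\sqrt U$.
- *Global family.* Let $N=1$ and $\phi_1(x)=(x^{(1)}-2/3)_+$. Put $b=\kappa T^{-1/3}/\sqrt U$ and $\sigma=bU$.

Draw $\omega$ uniformly from $\{-1,1\}^N$ and set

$$\mu_1=\tfrac12+g,\qquad\mu_2=\tfrac12-g,\qquad\mu_3=\tfrac12+b\sum_j\omega_j\phi_j.$$

Give $m-1$ further files constant demands in $[\frac34,1]$, and all remaining files constant demands in $[0,\frac14]$. Space these constants at least $1/(4|F|)$ apart.

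In the local family, $\mu_3$ changes by at most $b\min\{2z/h,1\}\le2\kappa z^\alpha$ over a distance $z$. In the global family, it changes by at most $\kappa z^\alpha$. So Assumption 1 holds. Assumption 3 is verified at a point where $g=\kappa$.

**The loss.** For the users of a slot and $y\in\mathbb R^N$, define

$$S=\sum_iv_{s_i}g(x_i),\qquad Y(y)=b\sum_iv_{s_i}\sum_jy_j\phi_j(x_i),\qquad Y=Y(\omega).$$

Up to a common shift, files 1, 2 and 3 have values $S$, $-S$ and $Y$, and they compete for one place in the cache. Let $a_t$ indicate that file 3 is cached in slot $t$. The loss is at least

$$(Y-|S|)_+-a_t(Y-|S|)\ge0. \tag{10}$$

Note that $S$ depends only on the users outside $\mathcal R$, and $Y$ only on $\omega$ and the users inside. Let $V$ be the number of users outside $\mathcal R$. Let $\mathcal G$ consist of the indices, contexts and types of these users. There is a constant $c_1>0$ such that, for fixed $y$,

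$$E[Y(y)^2\mid\mathcal G]\le v_{\max}^2\sigma^2\frac{\|y\|^2}N,\qquad E[Y_+\mid\mathcal G]\ge c_1\sigma\ \text{ if }V\le\tfrac56U. \tag{11}$$

Indeed, in the local family the summands are i.i.d. and centered, which gives the first bound. For each $\omega$, the summands of $Y/b$ are bounded and have variance at least $c$. So $E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge c\sigma$ when $U-V\ge U/6$. In the global family, $|Y(y)|\le v_{\max}\sigma|y|$, and all summands have the same sign, so again $E|Y|\ge c\sigma$. In both cases, the symmetry of $\omega$ gives $EY_+=E|Y|/2$.

### B. The Probability of a Near Tie

Let $S_u$ be a sum of $u$ independent copies of $v_sg(x)$, with $s$ a uniform type and $x$ uniform outside $\mathcal R$. Given $V=u$, the variable $S$ has the law of $S_u$. Define

$$q=\sum_u\Pr(V=u)\,Q(S_u,\sigma).$$

**Lemma 4.** *With $p$ as in Theorem 2, $q\ge c(\sigma/\sqrt U+p)$.*

*Proof.* By (3), $q\ge Q(S_U,\sigma)$. Chebyshev's inequality gives $|S_U|\le2v_{\max}\sqrt U$ with probability at least $3/4$. Covering this range by intervals of length $\sigma$ yields $q\ge c\sigma/\sqrt U$.

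If $\alpha=1$, then $\Pr(S_U=0)\ge2^{-U}$, and we are done.

If $\alpha<1$, each value $g(x)$ lies outside $(\kappa/M)\mathbb Z$ with probability at most $\frac12M^{1-1/\alpha}\le\frac1{2U}$. Write $S_U=\sum_sv_sZ_s$, grouped by types. Then $E\sum_sZ_s^2\le\kappa^2U$. Hence, with probability at least $1/4$, all $Z_s$ lie in $(\kappa/M)\mathbb Z$ and satisfy $|Z_s|\le2\kappa\sqrt U$.

On this event, $S_U$ takes at most $(5M\sqrt U)^k$ values. For integer weights, it takes at most $5kv_{\max}M\sqrt U$ values. Thus, some value has probability at least $c(M\sqrt U)^{-r}\ge cp$. ∎

With $k=1$, $v_1=1$ and $x$ uniform on the whole cube, the same count proves the sharpness of Theorem 3 stated in Section V.

**Lemma 5.** *The event $\mathcal E=\{|S|\le c_1\sigma/4,\ V\le5U/6\}$ has probability at least $cq$. Moreover, $\Pr(|S|<Y+\sigma)\le C_1q$ for a constant $C_1$.*

*Proof.* Each summand of $S_u$ is symmetric and equals zero with probability at least $1/2$. So $S_u$ has a nonnegative characteristic function. The triangle function $\Lambda(y)=(1-|y|/z)_+$ has a nonnegative Fourier transform. By Fourier inversion, $E\Lambda(S_u-y)\le E\Lambda(S_u)$ for all $y$. Since $\Lambda\ge1/2$ on $[-z/2,z/2]$, it follows that

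$$Q(S_u,z)\le2\Pr(|S_u|\le z)\qquad\text{for all }z>0.$$

Together with (3), this gives $\Pr(\mathcal E)\ge c\sum_{u\le5U/6}\Pr(V=u)\,Q(S_u,\sigma)$. As $Q(S_u,\sigma)$ is nonincreasing in $u$, the sum is at least $q\Pr(V\le5U/6)$. Since $EV=2U/3$, this is at least $q/5$ by Markov's inequality.

For the second claim, condition on $V=u$ and on $Y$. By (3), the conditional probability is at most $(3+2|Y|/\sigma)\,Q(S_u,\sigma)$. By (11), $E[\,|Y|\mid V]\le v_{\max}\sigma$. Averaging completes the proof. ∎

### C. The Cost of Learning the Third File

**Lemma 6.** *Let $H=N/(b^2U)$. Under either prior, every algorithm has average regret at least $c\sigma\min\{Tq,H\}$.*

*Proof.* Let $\bar a_t=E\sum_{t'\le t}a_{t'}$. Let $\hat\omega_t$ be the conditional mean of $\omega$ given the history before slot $t$, including the algorithm's random seed.

Compare the law of this history with its law under $\mu_3\equiv1/2$. Each observed demand for file 3 contributes at most $4b^2$ to the Kullback–Leibler divergence, and the other observations contribute nothing. So the mutual information between $\omega$ and the history is at most $4b^2U\bar a_{t-1}$.

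The coordinates of $\omega$ are independent, so this information is at least the sum of the informations about the single coordinates. By Pinsker's inequality, that sum is at least $E\|\hat\omega_t\|^2/2$. Hence,

$$E\|\hat\omega_t\|^2/N\le8\bar a_{t-1}/H. \tag{12}$$

The expression in (10) is nonnegative and at least $Y_+-|S|-a_tY$. The current users are independent of $\omega$ and the history, so $E[1_{\mathcal E}a_tY]=E[1_{\mathcal E}a_tY(\hat\omega_t)]$. Moreover, $\mathcal E$ is determined by $\mathcal G$. By (11) and (12), the expected loss in slot $t$ is at least

$$\Pr(\mathcal E)\,\sigma\Big(\tfrac34c_1-v_{\max}\sqrt{8\bar a_{t-1}/H}\Big).$$

Put $c_2=c_1^2/(128v_{\max}^2)$. By Lemma 5, this loss is at least $c\sigma q$ whenever $\bar a_{t-1}\le c_2H$.

Now let $T'=\min\{T,\lceil c_2H/(2C_1q)\rceil\}$. There are two cases.

- If $\bar a_{T'-1}\le c_2H$, the first $T'$ slots lose at least $c\sigma qT'\ge c\sigma\min\{Tq,H\}$.
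- Otherwise, note that by (10), caching file 3 loses at least $\sigma$ unless $|S|<Y+\sigma$. By Lemma 5, the first $T'-1$ slots lose at least $\sigma\big(\bar a_{T'-1}-C_1q(T'-1)\big)\ge\sigma c_2H/2$. ∎

**Proof of Theorem 2.** For the local family, write $\epsilon=h^\alpha$ and $\beta=D/\alpha$. Lemmas 4 and 6 give

$$R^*(T,U)\ge cU^{-1/2}\min\{n\epsilon(\epsilon+p),\ \epsilon^{-1-\beta}\}.$$

Define $\epsilon'\le1$ by (9), and choose $h$ so that $\epsilon$ is within a constant factor of $\epsilon'$. Since $n\epsilon'(\epsilon'+p)\ge(\epsilon')^{-1-\beta}$, the regret is at least $cU^{-1/2}(\epsilon')^{-1-\beta}$. This yields the first two terms of (1).

For the global family, $\sigma=\kappa\sqrt U\,T^{-1/3}$, $Tq\ge cT^{2/3}$ and $H=T^{2/3}/\kappa^2$. Lemma 6 yields the third term. The fourth term was obtained at the start of this appendix. ∎

## Appendix D: Proof of Proposition 1

The algorithm m-CAC uses $h_T^D$ equal cells, where $h_T=\lceil T^{1/(3\alpha+D)}\rceil$. It calls a file under-explored if the file's counter in the cell of some current user is at most $K(t)=t^{2\alpha/(3\alpha+D)}\log t$. It draws uniformly among such files, so each is cached with probability at least $1/|F|$.

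Take uniform contexts and the constant demands $1/|F|,2/|F|,\dots,1$. Let $Z$ be the number of slots in which the least popular file is cached. Each of these slots loses at least $U/|F|$. Put $z_0=h_T^DK(T/2)/(2U)$.

As long as this file has been cached at most $z_0$ times, at least half of its counters are at most $K(T/2)$. In any such slot $t\ge T/2$, it is therefore cached with conditional probability at least $1/(2|F|)$. Hence, either $\Pr(Z>z_0)\ge1/2$ or $EZ\ge T/(8|F|)$. In both cases,

$$R(T)\ge c\min\{h_T^DK(T/2),\,UT\}\ge cT^{\frac{2\alpha+D}{3\alpha+D}}.\qquad∎$$

## References

[1] S. Müller, O. Atan, M. van der Schaar, and A. Klein, "Context-aware proactive content caching with service differentiation in wireless networks," *IEEE Trans. Wireless Commun.*, 2017, arXiv:1606.04236.

[2] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010, arXiv:1003.1630.

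[3] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, vol. 41, 2013.

[4] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," arXiv:2607.13686, 2026.

[5] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Proc. NeurIPS*, 2018.

[6] M. Raghavan, A. Slivkins, J. Wortman Vaughan, and Z. S. Wu, "The externalities of exploration and how data diversity helps exploitation," in *Proc. COLT*, 2018, arXiv:1806.00543.

[7] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *J. Mach. Learn. Res.*, vol. 3, 2002.

[8] Y. Wen, Y. Han, and Z. Zhou, "Optimal arm elimination algorithms for combinatorial bandits," arXiv:2510.23992, 2025.

[9] H. Kesten, "A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions," *Math. Scand.*, vol. 25, 1969.
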